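# Profile-Universal Sparse Recovery for Multi-Sensor Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chun and Adcock gave conditions on diagonal sensor profiles under which $C$ sensors recover an evenly distributed $s$-sparse vector in $\mathbb C^N$ from about $s/C$ measurements each. Their profiles are fixed before the sampling is drawn. We determine, up to log factors, the cost of one sampling scheme that serves all profiles meeting their conditions. Suppose that there are $C$ sparsity levels and that their profile constants are bounded by 16. Distinct sampling then needs $s/2$ measurements per sensor, for any matrices and any decoder, once $C>64\log s$. For identical sampling with basis pursuit, the threshold is $\min\{(s/C)^2,s/\sqrt C\}$ for Gaussian matrices, and also for random Fourier matrices when $N$ is polynomially large. Random sampling thus gains at most about $\sqrt C$. In contrast, identical sampling with an expander needs only $O((s/C)\log N)$ measurements per sensor, uniformly over signals and profiles. For the best matrix, the cost is quadratic in the profile constant until it reaches $s$.

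## I. Introduction

In compressed sensing (CS), one sensor needs about $s$ linear measurements, up to log factors, to determine an $s$-sparse vector $x\in\mathbb C^N$. With $C$ sensors one hopes for $s/C$ each. Chun and Adcock [1] found computable conditions on the sensors that deliver this gain. We ask how much of it remains when the sampling must be fixed before the sensors' responses are known.

### A. System models

Sensor $c$ applies the matrix $\tilde A_cH_c$. Here $\tilde A_c\in\mathbb C^{m_c\times N}$ is the sampling matrix and $H_c=\mathrm{diag}(h_c)$ is the *sensor profile*. Stacking these products gives a matrix $A$ with $m=\sum_c m_c$ rows. From $y=Ax+e$ with $\|e\|_2\le\eta$, basis pursuit (BP) returns a minimizer $\hat x$ of
$$\min_z\|z\|_1\quad\text{subject to}\quad\|Az-y\|_2\le\eta .$$
Fix a partition $I_1,\dots,I_D$ of $\{1,\dots,N\}$ into levels. Two scenarios are studied in [1].

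- *Distinct sampling.* The $\tilde A_c$ may differ, $C^{-1}\sum_cH_c^*H_c=I$, and
$$\Upsilon_{\rm distinct}=D^{-1}\max_c\sum_d\|h_c\|_\infty\|P_{I_d}h_c\|_\infty .$$
- *Identical sampling.* Every $\tilde A_c$ equals one matrix $\tilde A\in\mathbb C^{p\times N}$, $\sum_cH_c^*H_c=I$, and
$$\Upsilon_{\rm identical}=\frac CD\max_i\sum_d\max_{j\in I_d}\Big|\sum_c\overline{h_{c,i}}\,h_{c,j}\Big| .$$

Let $\sigma(x)$ be the $\ell^1$ distance from $x$ to the $s$-sparse vectors with at most $\lambda s/D$ nonzeros per level. Suppose that the sampling rows are independent and isotropic, with squared entries at most $\mu$ in modulus before normalization. For fixed $x$ and fixed profiles, [1] proves that $\|x-\hat x\|_2\lesssim\sigma(x)+\sqrt s\,\eta$ with high probability if
$$m\gtrsim\lambda\, s\,\mu\,\Upsilon\, L, \tag{1}$$
where $\Upsilon$ is the relevant constant and $L$ is a log factor.

### B. Universal sampling

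A sampling pattern is usually designed once, while the profiles change with the environment. In parallel MRI, for example, one pattern is used with many coil configurations. Moreover, [1] proposes $\Upsilon$ as a criterion for designing profiles, and a design may depend on the pattern in use. In both situations one wants a small value of $\Upsilon$ to certify recovery for a given pattern. This requires a version of (1) that holds for all such profiles at once.

### C. Contributions

The table gives the number of measurements per sensor, up to log factors, when $D=C\ge3$, $\lambda=1$ and $k=s/C$. The profile constant is at most $\Upsilon$, where $\Upsilon\ge16$. The last three entries are both necessary and sufficient.

| Requirement | Measurements per sensor | Reference |
|---|---|---|
| One fixed profile (sufficient) | $k\Upsilon$ | [1] |
| All profiles, distinct, best matrices | $s$ | Theorem 1 |
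| All profiles, identical, random matrix | $\min\{k^2\Upsilon^2,\ k\Upsilon\sqrt C,\ s\}$ | Theorems 2, 3, 4(ii) |
| All profiles, identical, best matrix | $\min\{k\Upsilon^2,\ s\}$ | Corollary 1 |

Theorem 1 assumes $C>64\log s$. A random matrix here is either Gaussian or has independent isotropic rows with unimodular entries, such as random Fourier rows. In the latter case our lower bound concerns BP and needs $N\gg Dp^4$. The other lower bounds hold for every decoder. The theorems also cover general $D$ and $\lambda$.

The parallel acquisition model is due to [2]. The guarantees in [2], and those for block sampling in [4], [5], fix the profiles before the draw. So do those in [3], which are uniform in $x$. For identical sampling with diagonal profiles and sparsity in the canonical basis, the condition in [3] is $m\gtrsim Cs$ up to logs. The closest deterministic result we know is [6], whose operators include profiles that are constant on each level. Expanders are a standard tool in single-sensor CS [7]. We know of no earlier bounds for universality over the profile classes of [1].

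### D. Notation

$P_U$ is the coordinate projection onto $U$, $B_U$ is the submatrix of $B$ with columns in $U$, and $e_j$ is a canonical basis vector. The symbol $\lesssim$ hides absolute constants, and $\kappa,\kappa_0,\kappa_1$ are positive absolute constants. A matrix $B$ has the *RIP of order $q$* if $\frac12\|w\|_2^2\le\|Bw\|_2^2\le\frac32\|w\|_2^2$ for all $w$ with at most $q$ nonzeros.

## II. Abstract framework

### A. Signal model and profile classes

Throughout, $s\ge2$, $1\le\lambda\le D$, and $k=\lambda s/D$ is an integer. Every level has at least $k$ elements, and $I_D$ is a largest level.

A set $\Delta$ is *admissible* if $|\Delta|\le s$ and $|\Delta\cap I_d|\le k$ for all $d$. Let $\Sigma$ be the set of vectors with admissible support. For $n\le s$, form an admissible set $\Delta^n$ of size $n$ by taking $k$ indices from $I_1$, then $k$ from $I_2$, and so on. It meets $\lceil n/k\rceil$ levels.

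For identical sampling, a profile $H$ is a list of unit vectors $g_j=(h_{1,j},\dots,h_{C,j})^T$. Put
$$K_{ij}=g_i^*g_j,\qquad \rho_i=\sum_d\max_{j\in I_d}|K_{ij}|,\qquad\mathcal H_\rho=\{H:\rho_i\le\rho\text{ for all }i\},$$
where $\rho\ge1$. Thus $H\in\mathcal H_\rho$ means $\Upsilon_{\rm identical}\le C\rho/D$, and (1) becomes $p\gtrsim\mu k\rho L$.

**Definition 1.** The matrix $\tilde A$ is *$\rho$-universal* if, for all $H\in\mathcal H_\rho$, $x\in\mathbb C^N$, $\eta\ge0$ and $\|e\|_2\le\eta$, every BP minimizer satisfies
$$\|x-\hat x\|_2\le12\,\big(\sigma(x)+\sqrt s\,\eta\big).$$

Our thresholds are
$$q_{\rm rand}=\min\{k^2\rho^2,\ k\rho\sqrt C,\ s\},\qquad q_{\rm opt}=\min\{k\rho^2,\ k\rho\sqrt C,\ s\}.$$
The lower bounds for identical sampling assume
$$C\ge3,\qquad D\ge2,\qquad\rho\ge4\max\{1,D/C\}. \tag{2}$$
The condition on $\rho$ is mild, since $\mathcal H_\rho$ is empty for $\rho<D/C$. Indeed, choosing one $g_j$ per level gives a Gram matrix with trace $D$, rank at most $C$ and norm at most $\rho$.

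Our counterexamples prescribe only some of the $g_j$ and leave at least $C/3$ sensors unused. We *park* the other indices as follows. Share the levels evenly among the unused sensors, and set $g_j=e_c$ if the level of $j$ is allotted to sensor $c$. Parked vectors are orthogonal to prescribed ones. Under (2), a parked index has $\rho_j\le\lceil3D/C\rceil\le\rho$.

### B. Abstract recovery guarantee

We use the usual null space argument [11, Ch. 4] in the following form.

**Lemma 1.** Let $0<\theta\le1$ and $0<\tau\le\sqrt s/\theta$. Suppose that, for all $H\in\mathcal H_\rho$, admissible $\Delta$ and $v\in\mathbb C^N$,
$$\|P_\Delta v\|_1\le\tfrac14\|v\|_1+\tau\|Av\|_2,\qquad\|v\|_2\le\theta\|v\|_1+2\|Av\|_2. \tag{3}$$
Then $\tilde A$ is $\rho$-universal.

*Proof.* Let $v=\hat x-x$, and choose $\Delta$ with $\|x-P_\Delta x\|_1=\sigma(x)$. We have $\|Av\|_2\le2\eta$, and minimality gives $\|v\|_1\le2\|P_\Delta v\|_1+2\sigma(x)$. Hence $\|v\|_1\le4\sigma(x)+8\tau\eta$, and so $\|v\|_2\le4\theta\sigma(x)+(8\theta\tau+4)\eta$. ∎

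To check (3), collect the $\ell$-th measurements of $v$ from all sensors in a vector $Y_\ell\in\mathbb C^C$. Then
$$\sum_\ell\|Y_\ell\|_2^2=\|Av\|_2^2,\qquad g_i^*Y_\ell=\sum_j\tilde A_{\ell j}K_{ij}v_j. \tag{4}$$

### C. Balanced null vectors

Lower bounds for arbitrary matrices need null vectors whose entries have comparable size after a rescaling. For one matrix, related rescalings are due to Forster [8] and Cohen et al. [9]. We need one rescaling for several matrices, together with bounded entries.

**Lemma 2.** Let $B_1,\dots,B_C$ be matrices with $N$ columns, and let $\Delta\subseteq\{1,\dots,N\}$. Suppose that their average number of rows is less than $|\Delta|/2$. Then there are a nonempty set $S\subseteq\Delta$, weights $w_j>0$ for $j\in S$, and random vectors $\xi_1,\dots,\xi_C\in\mathbb C^S$ such that

- (a) $B_{c,S}\,\mathrm{diag}(w)\,\xi_c=0$ and $\|\xi_c\|_\infty\le1$;
- (b) $\mathbb E\,\xi_c\xi_c^*\preceq I$;
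- (c) $C^{-1}\sum_c\mathbb E|\xi_{c,j}|^2\ge1/8$ for every $j\in S$.

*Proof.* Let $r(U)=C^{-1}\sum_c\operatorname{rank}B_{c,U}$. Among the subsets of $\Delta$ that minimize $r(S)-|S|/2$, take $S$ minimal under inclusion. The minimum is negative, so $S\neq\emptyset$. By minimality there is $\beta>0$ with
$$r(S)-r(S\setminus U)-|U|/2\le-\beta\qquad(\emptyset\ne U\subseteq S). \tag{5}$$

Let $\psi(\zeta)=e^{-|\zeta|^2}\mathbf 1_{|\zeta|\le1}$ for $\zeta\in\mathbb C$. For $t\in[0,\infty)^S$ define
$$V_c(t)=\int_{\ker B_{c,S}}\prod_{j\in S}\psi(e^{t_j/2}u_j)\,du,\qquad\Psi(t)=\frac1C\sum_c\log V_c(t)+\frac12\sum_{j\in S}t_j .$$
Here $du$ is Lebesgue measure, or unit mass if the kernel is $\{0\}$. Each $V_c$ is positive and continuous.

We first show that $\Psi$ attains its maximum. Choose a column basis $E_c$ of $B_{c,S}$ greedily, in order of increasing $t_j$. The coordinates outside $E_c$ parametrize the kernel, and coordinate $j$ ranges over a disc of area $\pi e^{-t_j}$. Therefore
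$$\log V_c(t)\le-\sum_{j\in S\setminus E_c}t_j+O(1).$$
The $O(1)$ term does not depend on $t$, because there are finitely many bases. Let $U_a=\{j:t_j>a\}$. By the greedy choice, the average of $|E_c\cap U_a|$ over $c$ is $r(S)-r(S\setminus U_a)$. Hence (5) gives
$$\Psi(t)\le\int_0^\infty\big(r(S)-r(S\setminus U_a)-|U_a|/2\big)\,da+O(1)\le-\beta\|t\|_\infty+O(1).$$

Fix a maximizer $t$ and set $w_j=e^{-t_j/2}$. Draw $u_c$ with density proportional to the integrand of $V_c(t)$, and let $\xi_{c,j}=u_{c,j}/w_j$. Then (a) holds. The vector $\xi_c$ is a standard complex Gaussian on a subspace, conditioned on a symmetric convex set. Such conditioning does not increase the covariance, by the Brascamp–Lieb inequality [10]. This gives (b).

For (c), fix $j$ and let
$$\pi_c=\frac{V_c(t+(\log2)e_j)}{V_c(t)}=\mathbb E\Big[e^{-|\xi_{c,j}|^2}\mathbf 1_{|\xi_{c,j}|^2\le1/2}\Big]\ge1-2\,\mathbb E|\xi_{c,j}|^2 .$$
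We claim that $\pi_c\ge1/2$. If $u_j$ vanishes on the kernel, then $\pi_c=1$. Otherwise let $\phi(\zeta)$ be the integral of the other factors over the slice $u_j=w_j\zeta$. The function $\phi$ is even, and it is log-concave by Prékopa's theorem on marginals (see [10]). Thus $\phi(\zeta/\sqrt2)\ge\phi(\zeta)$, and
$$\int\psi(\sqrt2\zeta)\phi(\zeta)\,d\zeta=\frac12\int\psi(\zeta)\phi(\zeta/\sqrt2)\,d\zeta\ge\frac12\int\psi(\zeta)\phi(\zeta)\,d\zeta .$$
This proves the claim. Now use the maximality of $t$ and the inequality $-\log_2a\le2(1-a)$ on $[\frac12,1]$:
$$\frac12\le-\frac1C\sum_c\log_2\pi_c\le\frac2C\sum_c(1-\pi_c)\le\frac4C\sum_c\mathbb E|\xi_{c,j}|^2.\qquad∎$$

## III. Results for diagonal sensor profiles

### A. Distinct sampling

**Theorem 1.** Let $C>64\log s$, and let $\tilde A_1,\dots,\tilde A_C$ be any matrices with $m<Cs/2$ rows in total. Then there are diagonal profiles with $C^{-1}\sum_cH_c^*H_c=I$ and $\Upsilon_{\rm distinct}\le16$, and a nonzero $x\in\Sigma$, such that $Ax=0$.

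*Proof.* Apply Lemma 2 with $B_c=\tilde A_c$ and $\Delta=\Delta^s$, and draw the $\xi_c$ independently. Let $\nu_j=(C^{-1}\sum_c|\xi_{c,j}|^2)^{1/2}$. By Chernoff's inequality, $\mathbb P(\nu_j^2<1/16)\le e^{-C/64}<1/s$. Some outcome therefore has $\nu_j\ge1/4$ for all $j\in S$.

On $S$, set $h_{c,j}=\xi_{c,j}/\nu_j$ and $x_j=w_j\nu_j$. Off $S$, set $h_{c,j}=1$ and $x_j=0$. The profiles are correctly normalized, and $\Upsilon_{\rm distinct}\le\max_c\|h_c\|_\infty^2\le16$. By (a), $\tilde A_cH_cx=0$ for every $c$. ∎

This is sharp up to a log factor. If every $\tilde A_c$ has the RIP of order $2s$, then so does $C^{-1/2}A$, for all normalized diagonal profiles. Hence $O(s\log(eN/s))$ rows per sensor suffice [11, Chs. 6 and 9].

### B. Identical sampling with random matrices

Let $a_1,\dots,a_p$ be i.i.d. vectors with $\mathbb E\,a_\ell a_\ell^*=I$ and $|a_{\ell,j}|=1$ for all $j$. We call $\tilde A=p^{-1/2}[a_1|\cdots|a_p]^*$ a *random unimodular matrix*. This is the case $\mu=1$ of [1]. It includes random Fourier, Walsh–Hadamard and Bernoulli sampling.

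The next lemma provides Kashin-type representations; compare [12].

**Lemma 3.** Let $\tilde A$ be a random unimodular matrix, and fix $T\subseteq\{1,\dots,N\}$. With probability at least $1-64p^4/|T|$, there is $T'\subseteq T$ with the following properties.

- (a) Some $u\in\ker\tilde A$ is supported in $T$, has $\|u\|_\infty\le1$, and has $|u_j|=1$ on $T'$.
- (b) Every $y\in\mathbb C^p$ equals $\tilde Az$ for some $z$ supported in $T'$ with $\|z\|_\infty\le16\sqrt p\,\|y\|_2/|T|$.

*Proof.* We may assume $|T|\ge64p^4$. Let $u$ be an extreme point of the set of null vectors supported in $T$ with $\|u\|_\infty\le1$, and let $T'=\{j:|u_j|=1\}$. Then $|T\setminus T'|\le p$. Otherwise we could both add and subtract a small nonzero null vector supported in $T\setminus T'$.

Write $\langle\cdot\rangle$ for the average over $j\in T$. Consider the monomials
$$M(j)=a_{\ell_1,j}\overline{a_{\ell_2,j}}\qquad\text{and}\qquad M(j)=a_{\ell_1,j}a_{\ell_2,j}\overline{a_{\ell_3,j}a_{\ell_4,j}},$$
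indexed by the ordered tuples in which some row index occurs exactly once. Independence and isotropy give $\mathbb E\,M(j)\overline{M(j')}=0$ for $j\ne j'$, so $\mathbb E|\langle M\rangle|^2=1/|T|$. There are at most $2p^4$ tuples. By Markov's inequality, $\sum_M|\langle M\rangle|^2\le1/4$ with probability at least $1-8p^4/|T|$. Assume this event.

Let $\|y\|_2=1$ and $F(j)=\sum_\ell y_\ell a_{\ell,j}$. Expanding and applying Cauchy–Schwarz gives
$$\langle|F|^2\rangle\ge1-\tfrac12,\qquad\langle|F|^4\rangle\le3+\tfrac12\le4.$$
The term $3$ bounds the contribution of quadruples whose indices are paired. Since $|T\setminus T'|\le|T|/64$, Cauchy–Schwarz also gives $\langle\mathbf 1_{T\setminus T'}|F|^2\rangle\le1/4$. By Hölder's inequality,
$$\tfrac14\le\langle\mathbf 1_{T'}|F|^2\rangle\le\langle\mathbf 1_{T'}|F|\rangle^{2/3}\,4^{1/3}.$$
Thus $\langle\mathbf 1_{T'}|F|\rangle\ge1/16$, that is, $\|P_{T'}\tilde A^*y\|_1\ge|T|/(16\sqrt p)$.

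The left side is the support function of the convex set $\{\tilde AP_{T'}z:\|z\|_\infty\le1\}$. This set therefore contains the ball of radius $|T|/(16\sqrt p)$, which proves (b). ∎

**Theorem 2.** Assume (2), and let $\tilde A$ be a random unimodular matrix with $1\le p\le10^{-5}q_{\rm rand}$. There is a fixed nonzero $x\in\Sigma$ for which the following holds with probability at least $1-64Dp^4/N$. For some $H\in\mathcal H_\rho$, every BP minimizer for the noiseless data $y=Ax$ satisfies
$$\|x-\hat x\|_2\ge\tfrac14\|x\|_2 .$$

*Proof.* Let $n=\lfloor q_{\rm rand}/10\rfloor$, so that $n\ge4096p$. Let $\Delta=\Delta^n$ and $x=\mathbf 1_\Delta$. Since $n\le kD/10\le k(D-1)$, the set $\Delta$ avoids $T=I_D$. Assume the event of Lemma 3 for this $T$, and note that $|T|\ge N/D$.

*The profile.* Put $J=\lfloor C/3\rfloor\ge C/5$ and $b=\lceil n/J\rceil$. List $\Delta$ level by level, and cut it into consecutive, possibly empty, runs $U_1,\dots,U_J$ of length at most $b$. The columns of $\tilde A$ are unit vectors. Averaging over signs gives $\chi_j=\pm1$ such that
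$$y^{(c)}=\sum_{j\in U_c}\chi_j\tilde Ae_j\quad\text{satisfies}\quad\|y^{(c)}\|_2^2\le|U_c|.$$
By Lemma 3(b) and $n\ge4096p$, there are vectors $z^{(c)}$ supported in $T'$ with
$$\tilde Az^{(c)}=y^{(c)},\qquad\|z^{(c)}\|_\infty\le\frac{\sqrt{n|U_c|}}{4|T|}\qquad(c\le J). \tag{6}$$
Let $z^{(J+1)}=nu/(2|T|)$, with $u$ from Lemma 3(a). For $j\in T$ let $f_j=(z^{(1)}_j,\dots,z^{(J+1)}_j,0,\dots,0)^T\in\mathbb C^C$. Define
$$g_j=\chi_je_c\quad(j\in U_c),\qquad g_j=f_j/\|f_j\|_2\quad(j\in T),$$
taking $g_j=e_{J+1}$ if $f_j=0$. Park the other indices on the remaining $C-J-1\ge C/3$ sensors.

*The profile lies in $\mathcal H_\rho$.* Let $i\in\Delta$. For $j\in T'$ we have $\|f_j\|_2\ge n/(2|T|)$, so (6) gives $|K_{ij}|\le\frac12\sqrt{b/n}$. For $j\in T\setminus T'$ we have $K_{ij}=0$.

The definition of $n$ gives $bn\le5n^2/C+n\le\frac3{20}k^2\rho^2$. Hence, for $j\in T$,
$$\rho_j\le1+\Big(\frac nk+1\Big)\frac12\sqrt{\frac bn}\le\frac32+\frac\rho5\le\rho .$$
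A run meets at most $2+(b-1)/k$ levels, and $b-1\le5n/C\le k\rho/(2\sqrt C)$. Hence, for $i\in\Delta$,
$$\rho_i\le2+\frac{\rho}{2\sqrt3}+\frac12\le\rho .$$

*BP fails.* Set $z_j=\|f_j\|_2$ on $T$ and $z_j=0$ elsewhere. Then $\tilde AH_cz=y^{(c)}=\tilde AH_cx$ for $c\le J$, and both sides vanish for $c>J$. So $Az=Ax$. By (6), $\|z\|_1\le n/4+n/2$. Every minimizer therefore has $\|\hat x\|_1\le3n/4$. It follows that $\|P_\Delta(x-\hat x)\|_1\ge n/4$, and so $\|x-\hat x\|_2\ge\sqrt n/4$. ∎

This bound loses no log factor, and only the profile depends on the draw. The next result shows that $q_{\rm rand}$ is the correct threshold.

**Theorem 3.** If $\tilde A$ has the RIP of order $q\ge2^{10}q_{\rm rand}$, then it is $\rho$-universal.

*Proof.* Split any vector $w$ into blocks of $q$ entries, in order of decreasing modulus. The $\ell^2$ norms of all blocks but the first sum to at most $\|w\|_1/\sqrt q$. Applying the RIP to each block gives the standard estimate
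$$\|w\|_2\le3q^{-1/2}\|w\|_1+2\|\tilde Aw\|_2. \tag{7}$$
The matrix $A$ inherits the RIP, because each $H_c$ preserves sparsity and $\sum_c\|H_cv\|_2^2=\|v\|_2^2$. So (7) also holds for $A$. This is the second inequality in (3), with $\theta=3/\sqrt q$. By Lemma 1 it suffices to prove the first with $\tau=4\sqrt{s\,q_{\rm rand}}$.

Let $\Gamma=k\rho$ and let $\Delta$ be admissible. For every $j$ we have $\sum_{i\in\Delta}|K_{ij}|\le\Gamma$. In particular, the Gram matrix of $(g_i)_{i\in\Delta}$ has norm at most $\Gamma$. Put $v^{(i)}=(K_{ij}v_j)_{j=1}^N$. By (4),
$$\sum_{i\in\Delta}\|v^{(i)}\|_1\le\Gamma\|v\|_1,\qquad\sum_{i\in\Delta}\|\tilde Av^{(i)}\|_2^2\le\Gamma\|Av\|_2^2 .$$
Summing (7) over these vectors gives
$$W:=\sum_{i\in\Delta}\|v^{(i)}\|_2\le3\Gamma q^{-1/2}\|v\|_1+2\sqrt{s\Gamma}\,\|Av\|_2. \tag{8}$$

If $q_{\rm rand}=s$, use $\|P_\Delta v\|_1\le\sqrt s\|v\|_2$ and (7) for $A$. If $q_{\rm rand}=\Gamma^2$, use $\|P_\Delta v\|_1\le W$ and (8).

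In the remaining case $q_{\rm rand}=\Gamma\sqrt C$ and $\Gamma\ge\sqrt C$. Let $n=\lceil q_{\rm rand}\rceil$, so that $C\le n\le\min\{s,2q_{\rm rand}\}$. For a set $S$ of size $n$, put
$$M=\sum_{j\in S}g_jg_j^*,\qquad r_i=(g_i^*Mg_i)^{1/2}=\Big(\sum_{j\in S}|K_{ij}|^2\Big)^{1/2}.$$
For $i\in S$, Cauchy–Schwarz gives $1\le r_i^2\,g_i^*M^\dagger g_i$. Thus $\sum_{i\in S}r_i^{-2}\le\operatorname{rank}M\le C$. By Jensen's inequality, $\sum_{i\in S}r_i\ge n\sqrt{n/C}$. Since $\|v^{(i)}\|_2\ge r_i\min_{j\in S}|v_j|$, we obtain
$$n\min_{j\in S}|v_j|\le\sqrt{C/n}\sum_{i\in S}\|v^{(i)}\|_2 .$$

Split $\Delta$ into blocks of size $n$, the last possibly shorter, in order of decreasing $|v_j|$. For each full block, the left side above bounds the $\ell^1$ norm of $v$ on the next block. Using (7) for $A$ and (8),
$$\|P_\Delta v\|_1\le\sqrt n\|v\|_2+\sqrt{C/n}\,W\le(3\sqrt2+3)\sqrt{\frac{q_{\rm rand}}q}\,\|v\|_1+4\sqrt{s\Gamma}\,\|Av\|_2 .$$
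The first coefficient is less than $1/4$, and $\Gamma\le q_{\rm rand}$. ∎

The hypothesis holds with high probability for normalized Gaussian or Bernoulli matrices when $p\gtrsim q_{\rm rand}\log(eN/q_{\rm rand})$ [11, Ch. 9]. For i.i.d. isotropic rows with coherence $\mu$, it holds when $p\gtrsim\mu\,q_{\rm rand}\log^4N$ [11, Ch. 12].

### C. Identical sampling with arbitrary matrices

We use the Johnson–Lindenstrauss lemma [13] in the following form. Fix at most $2s$ vectors in $\mathbb R^n$, and let $P$ project onto a uniformly random $J$-dimensional subspace. Suppose that $\delta'=\kappa_0\sqrt{\log(2s)/J}\le1/2$. Then, with probability at least $1-1/s$, every pair of these vectors satisfies
$$\big|(n/J)\langle Pu,Pv\rangle-\langle u,v\rangle\big|\le\delta'\|u\|_2\|v\|_2. \tag{9}$$

**Lemma 4.** Assume (2). Let $S$ be a nonempty admissible set meeting at most $R$ levels. Let $Q\in\mathbb C^{S\times S}$ be positive semidefinite, with positive diagonal and $\tilde A_SQ=0$. Put
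$$\hat Q_{ij}=\frac{Q_{ij}}{\sqrt{Q_{ii}Q_{jj}}},\qquad\gamma=\max_{i\in S}\sum_d\max_{j\in S\cap I_d}|\hat Q_{ij}|,\qquad\delta=\kappa_1\sqrt{\frac{\log(2s)}C},$$
where an empty maximum is zero. If $R\le\rho$ or $2\gamma+2\delta R\le\rho$, then $Ax=0$ for some $H\in\mathcal H_\rho$ and some nonzero $x\in\Sigma$.

*Proof.* Let $f_j$ be the rows of $Q^{1/2}$, and let $J=\lfloor C/2\rfloor$. If $\delta\le1/2$, apply (9) to the real and imaginary parts of the $f_j$, or use an isometry if $J\ge|S|$. For a suitable $\kappa_1$ this gives $\Phi\in\mathbb R^{S\times J}$ with
$$|(f_i\Phi)(f_j\Phi)^*-Q_{ij}|\le\delta\sqrt{Q_{ii}Q_{jj}}\qquad(i,j\in S).$$
If $\delta>1/2$, take any $\Phi$ with all $f_j\Phi\ne0$.

For $j\in S$ set $x_j=\|f_j\Phi\|_2$ and $g_j=(f_j\Phi,0)^T/x_j$. Park the other indices and set $x_j=0$ there. In both cases $|K_{ij}|\le2|\hat Q_{ij}|+2\delta$ on $S$. Hence $\rho_i\le\min\{R,2\gamma+2\delta R\}\le\rho$ for $i\in S$.

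Each $H_cx$ is either zero or a column of $Q^{1/2}\Phi$, extended by zeros. These columns lie in the range of $Q$, so $Ax=0$. ∎

**Theorem 4.** Assume (2) and $p\ge1$. In each of the following cases there are $H\in\mathcal H_\rho$ and a nonzero $x\in\Sigma$ with $Ax=0$.

- (i) $\tilde A\in\mathbb C^{p\times N}$ is arbitrary and $p\le\kappa\min\{k\rho^2,\ k\rho\sqrt{C/\log(2s)},\ s\}$.
- (ii) $\tilde A$ has i.i.d. centered real Gaussian entries and $p\le\kappa\,q_{\rm rand}/\log(2s)$. Here the conclusion holds with probability at least $1-1/s$.

*Proof.* Let $n=2p+1$, which is at most $s$ for small $\kappa$, and let $R=\lceil n/k\rceil$. We construct $Q$ for Lemma 4 on a subset of $\Delta^n$. We need to estimate $2\gamma+2\delta R$ only when $R>\rho$, and in that case $R\le6p/k$.

(i) Apply Lemma 2 to the single matrix $\tilde A$ and the set $\Delta^n$. Put $\Xi=\mathbb E\,\xi\xi^*$ and $Q=\mathrm{diag}(w)\,\Xi\,\mathrm{diag}(w)$. Then $\tilde A_SQ=0$. Since $\Xi^2\preceq\Xi$ and $\Xi_{jj}\ge1/8$,
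$$\sum_j|\hat Q_{ij}|^2\le8\,(\Xi^2)_{ii}/\Xi_{ii}\le8 .$$
So $\gamma\le\sqrt{8R}$, and $2\gamma+2\delta R\le2\sqrt{48p/k}+12\delta p/k$. This is at most $\rho$ for small $\kappa$.

(ii) Let $S=\Delta^n$ and let $Q$ be the orthogonal projection onto $\ker\tilde A_S$. The real kernel is a uniformly random subspace of dimension $p+1$, so $Q$ has positive diagonal almost surely. Apply (9) to the canonical basis. With probability at least $1-1/s$,
$$|\hat Q_{ij}|\le2\kappa_0\sqrt{\log(2s)/p}\qquad(i\ne j).$$
This bound is trivial when $\delta'>1/2$. Hence
$$2\gamma+2\delta R\le2+24\kappa_0\frac{\sqrt{p\log(2s)}}k+\frac{12\delta p}k\le2+\frac\rho2\le\rho$$
for small $\kappa$. ∎

Part (i) permits fewer rows than random matrices need. We now show that this saving can be achieved.

Consider a bipartite graph with $N$ left vertices, $p$ right vertices and left degree $t$, and write $\mathcal N(U)$ for the neighborhood of $U$. The graph is a *$(2k,\epsilon)$-expander* if $|\mathcal N(U)|\ge(1-\epsilon)t|U|$ for every left set with $|U|\le2k$. Such graphs exist with $p\lesssim\epsilon^{-2}k\log(eN/k)$ [7]. The next lemma uses closure and peeling arguments familiar from the expander literature; compare [14].

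**Lemma 5.** Let $S$ be a set of at most $k$ left vertices in a $(2k,\epsilon)$-expander. There are pairwise disjoint sets $E_i\subseteq\mathcal N(i)$, $i\in S$, with $|E_i|\ge(1-2\epsilon)t$ and
$$\sum_{i\in S\setminus\{j\}}|\mathcal N(j)\cap E_i|\le2\epsilon t\qquad\text{for every left vertex }j.$$

*Proof.* We may assume $S\ne\emptyset$. Start with $U=S$, and repeatedly add a vertex $j\notin U$ with $|\mathcal N(j)\cap\mathcal N(U)|>2\epsilon t$. If $|U|$ reached $2|S|$, we would have
$$|\mathcal N(U)|<t|S|+(1-2\epsilon)t|S|=(1-\epsilon)t|U|,$$
contrary to expansion. So the process stops with $|U|<2k$.

For nonempty $U'\subseteq U$, at least $2|\mathcal N(U')|-t|U'|\ge(1-2\epsilon)t|U'|$ right vertices have exactly one neighbor in $U'$. Some $i\in U'$ is therefore the only neighbor in $U'$ of at least $(1-2\epsilon)t$ right vertices. Call this set of vertices $E_i$ and delete $i$. Starting from $U'=U$ and repeating, we obtain disjoint sets $E_i$ for all $i\in U$.

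For $j\in U$, the sum in the lemma is at most $t-|E_j|\le2\epsilon t$. For $j\notin U$, it is at most $|\mathcal N(j)\cap\mathcal N(U)|\le2\epsilon t$. ∎

**Theorem 5.** Let $\epsilon=1/(10\rho)$, and let $\tilde A$ be $t^{-1/2}$ times the $p\times N$ adjacency matrix of a $(2k,\epsilon)$-expander. Then $\tilde A$ is $\rho$-universal. In particular, $\rho$-universal matrices exist with $p\lesssim k\rho^2\log(eN/k)$.

*Proof.* Let $\Delta$ be admissible, and apply Lemma 5 separately to each set $\Delta\cap I_d$. For $i\in\Delta$ and $\ell\in E_i$, identity (4) gives
$$|v_i|\le\sqrt t\,|g_i^*Y_\ell|+\sum_{j\ne i:\ \ell\in\mathcal N(j)}|K_{ij}||v_j| .$$
Sum over all such pairs $(i,\ell)$. The left sides total at least $\frac45t\|P_\Delta v\|_1$. The last terms total
$$\sum_j|v_j|\sum_d\ \sum_{i\in(\Delta\cap I_d)\setminus\{j\}}|K_{ij}|\,|\mathcal N(j)\cap E_i|\le2\epsilon t\sum_j\rho_j|v_j|\le\frac t5\|v\|_1 .$$

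For fixed $\ell$, the set $\{i:\ell\in E_i\}$ has at most one element in each level. Its Gram matrix therefore has norm at most $\rho$, and so $\sum_{(i,\ell)}|g_i^*Y_\ell|^2\le\rho\|Av\|_2^2$. There are at most $st$ pairs. By Cauchy–Schwarz,
$$\|P_\Delta v\|_1\le\tfrac14\|v\|_1+\tfrac54\sqrt{s\rho}\,\|Av\|_2 .$$

Finally, $(A^*A)_{ij}=K_{ij}|\mathcal N(i)\cap\mathcal N(j)|/t$. This equals $1$ on the diagonal and has modulus at most $2\epsilon$ off it. Hence $\|v\|_2^2\le\|Av\|_2^2+2\epsilon\|v\|_1^2$. Lemma 1 now applies with $\theta=(5\rho)^{-1/2}$ and $\tau=\frac54\sqrt{s\rho}$. ∎

**Corollary 1.** Under (2), the least number of rows $p_*$ of a $\rho$-universal matrix satisfies
$$\frac{q_{\rm opt}}{\sqrt{\log(2s)}}\lesssim p_*\lesssim q_{\rm opt}\log(eN/k).$$

*Proof.* The lower bound follows from Theorem 4(i). If $q_{\rm opt}=k\rho^2$, the upper bound is Theorem 5. Otherwise $q_{\rm opt}=q_{\rm rand}\ge k$, and we apply Theorem 3 to a Gaussian matrix. ∎

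### D. Discussion

For bounded $\rho$, Theorem 5 keeps the error bound and the linear dependence on $k$ of [1]. It does so for all signals and all profiles in $\mathcal H_\rho$ at once. The matrix does not even depend on the partition. For $D=C$ and $\lambda=1$, Corollary 1 shows that its quadratic dependence on $\Upsilon_{\rm identical}$ is unavoidable, up to logs, until the cost reaches $s$. Distinct sampling has no such remedy, although the class defined by $\Upsilon_{\rm distinct}$ differs from $\mathcal H_\rho$.

These lower bounds are consistent with [1], because the bad profiles depend on the sampling matrix. They need not be smooth, and we make no claim about smaller classes of physical coil sensitivities. The log factors between our upper and lower bounds remain open. So does the extension of Theorem 2 to small $N$.

## IV. Examples

### A. Profiles constant on each level

The extra cost of random sampling comes from variation within levels. Suppose that $H\in\mathcal H_\rho$ has $g_j$ constant on each level, and that $\tilde A$ has the RIP of order $q\ge144k\rho^2$. Choose $i_d\in I_d$ for each $d$. If $Av=0$, then the vector $v^{(i_d)}$ from the proof of Theorem 3 lies in $\ker\tilde A$ and agrees with $v$ on $I_d$. By (7), every admissible $\Delta$ satisfies
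$$\|P_\Delta v\|_1\le\sqrt k\sum_d\|v^{(i_d)}\|_2\le3\rho\sqrt{k/q}\,\|v\|_1\le\tfrac14\|v\|_1 .$$
Noiseless BP therefore recovers all of $\Sigma$ for all such profiles. This covers the piecewise constant family of [1] under identical sampling, for which $\rho=1$.

### B. Random and explicit Walsh–Hadamard patterns

Let $N=2^\nu\ge2k$ and fix $\alpha>0$. We use the linear version [16, Thm. 12 and Lemma 8] of the Guruswami–Umans–Vadhan construction [15]. It gives explicit linear maps $\Lambda_1,\dots,\Lambda_t:\mathbb F_2^\nu\to\mathbb F_2^r$ such that joining $j$ to each $(a,\Lambda_aj)$ defines a $(2k,\epsilon)$-expander, with
$$p=t2^r=O_\alpha\big(k^{1+\alpha}(\epsilon^{-1}\log^2N)^{2+2/\alpha}\big).$$
As observed in [16], the measurements given by this graph can be obtained from Walsh–Hadamard samples.

**Corollary 2.** For $N=2^\nu\ge2k$ and fixed $\alpha>0$, there is an explicit list of
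$$p=O_\alpha\big(k^{1+\alpha}(\rho\log^2N)^{2+2/\alpha}\big)$$
Walsh–Hadamard rows, with repetitions allowed, that is $\rho$-universal after scaling by $p^{-1/2}$.

*Proof.* Take the matrix of Theorem 5 for this graph. Apply the unitary Walsh–Hadamard transform to each of its $t$ groups of $2^r$ rows. The entry in row $(a,\omega)$ and column $j$ becomes $p^{-1/2}(-1)^{\langle\Lambda_a^T\omega,\,j\rangle}$. A unitary map on the rows preserves universality. ∎

For a concrete comparison, let $k$ be a large power of two, and take $D=C=k^2$, $s=k^3$, $\lambda=1$, $\rho=4$ and $N=k^{12}$.

- For one fixed signal and profile, $O(k\log^2k)$ random Walsh–Hadamard rows suffice by [1].
- With probability at least $1-k^{-2}$, a random pattern of $\lfloor10^{-5}k^2\rfloor$ rows fails on some profile in $\mathcal H_4$, by Theorem 2.
- An explicit pattern of $k^{1+\alpha}(\log k)^{O_\alpha(1)}$ rows serves every profile in $\mathcal H_4$, by Corollary 2.

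Thus, for a single transform and any fixed $0<\alpha<1$, an explicit universal pattern needs polynomially fewer samples than a random one.
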